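# Monte Carlo Estimation of the Diagonal of a Symmetric Matrix with Unknown Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of matrix vector products with which a Monte Carlo estimator computes every diagonal element of a symmetric $n\times n$ matrix $A$ to relative accuracy $\epsilon$ is governed by a measure $\Delta(A)$ of diagonal dominance. A diagonal scaling $A\to DAD$ preserves relative errors but can change $\Delta$ by an arbitrary factor. We ask what it costs not to know the best scaling. If $\inf_D\Delta(DAD)\le K$ and the diagonal elements vary in magnitude by a factor $\kappa$, then $O\big((1+K/\epsilon^2)\ln n+\min\{\ln\ln\kappa,\ln^2 n\}\big)$ products suffice. In particular, the cost has a bound that is independent of the scaling. Adaptivity is unavoidable, and we determine how much is needed. With $\ln^3 n\le k\le n$ products per round, locating all diagonal elements to within a fixed power of $n$ takes $\Theta(\min\{\log_2\log_n\kappa,\log_k n\})$ rounds. The lower bound applies to all randomized algorithms, even for positive definite matrices.

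**AMS subject classifications.** 15A12, 65C05, 65F35, 68Q17, 68W20

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with nonzero diagonal elements. The Monte Carlo estimator
$$\widehat a_{ii}=\frac1N\sum_{l=1}^N (Az_l)_i\,(z_l)_i,\qquad 1\le i\le n,$$
with independent Rademacher vectors $z_l$, requires only products with $A$. The componentwise bound of Hallman, Ipsen and Saibaba [15, section 5.1], see also [2], implies that all $n$ relative errors are at most $\epsilon$ with probability at least $1-\delta$ if
$$N\ge \frac{2\,\Delta(A)}{\epsilon^2}\,\ln\frac{2n}{\delta},\qquad\text{where}\quad \Delta(A)\equiv\max_i\sum_{j\ne i}\frac{a_{ij}^2}{a_{ii}^2}.\tag{1.1}$$

A standard use for the diagonal is Jacobi preconditioning, which matters most when $A$ is badly scaled. This is also when (1.1) deteriorates. The matrices
$$\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\kappa&\sqrt\kappa/2\\ \sqrt\kappa/2&1\end{bmatrix},\qquad\kappa\ge1,$$
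differ only by a diagonal scaling, yet they have $\Delta=1/4$ and $\Delta=\kappa/4$. The deterioration is real, because the $i$th sum in (1.1) is the relative variance of one sample.

For a known positive diagonal matrix $D$, one can apply the estimator to $DAD$ at no extra cost and with no change in the meaning of relative errors. However, a good $D$ depends on the very diagonal that is to be estimated. This raises our question: *Can (1.1) be attained for the best scaling of $A$ without knowing that scaling, and at what price?*

**Literature review.** The estimator goes back to Bekas, Kokiopoulou and Saad [3] and is analyzed in [2, 10, 15]. See [12] for a recent survey. Diag++ [2] and XDiag [13] reduce its variance by low-rank deflation. We know of no guarantee for these methods that is both componentwise relative and independent of the scaling. Such a guarantee does exist if one can multiply by a factor $Y$ in $A=YY^\top$ [14], but we do not assume access to a factor. A lower bound for absolute errors appears in [16].

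The closest algorithms come from matrix equilibration. Those of Bunch [6] and Ruiz [18] read the elements of $A$. Chen and Demmel [7] estimate row norms from random products. Bradley and Murray [5] use this idea for matrix-free equilibration, without a complexity bound. Diamond and Boyd [11] prove convergence for a regularized problem, with a bound that grows polynomially with the permitted range of the scaling factors. Our section 3 is a randomized version of Ruiz's iteration. To our knowledge, neither a matrix-free bound independent of the range nor a lower bound on adaptivity has been given before.

### 1.1. Contributions and overview

After the setup (section 2), we compute rough enclosures of the diagonal for bounded range (section 3) and arbitrary range (section 4). We then refine them to componentwise estimates (section 5), prove lower bounds (section 6), and give an application (section 7). Below, $K$ bounds $\inf_D\Delta(DAD)$ and $\kappa$ bounds $\max_i|a_{ii}|/\min_i|a_{ii}|$.

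1. All diagonal elements can be computed to relative accuracy $\epsilon$, with probability $1-\delta$, from
$$O\Big(\big(1+K/\epsilon^2\big)\ln(n/\delta)+\min\{\ln\ln\kappa,\ \ln^2(n/\delta)\}\Big)$$
products (Corollary 5.2). The matrix can be indefinite.
2. For every positive definite matrix, regardless of its condition number, $O(\ln^2 n)$ products locate each diagonal element to within a factor $n^{O(1)}$ (Theorem 4.2).
3. With $r$ rounds of $k\le n^{1/r}/(5r)$ products, the best attainable factor is $\kappa^{2^{-r}}$, up to a power of $n$. One product per round already attains it (Theorems 3.2 and 6.1).
4. For $\ln^3n\le k\le n$, the optimal number of rounds for a factor $n^{O(1)}$ is $\Theta(\min\{\log_2\log_n\kappa,\log_kn\})$ (Corollary 6.2).

## 2. Background

We fix notation (section 2.1), collect facts about Gaussian variables (section 2.2), and state the problem (section 2.3).

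### 2.1. Notation

We assume $n\ge2$ and $0<\epsilon,\delta<1$, and write $[n]\equiv\{1,\dots,n\}$ and $d_i\equiv|a_{ii}|>0$. Inequalities between vectors hold componentwise. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. The symmetric nonnegative matrix $B$ has elements
$$b_{ii}\equiv0,\qquad b_{ij}\equiv\frac{a_{ij}^2}{d_id_j},\quad i\ne j.$$

### 2.2. Gaussian inequalities

Let $\xi\sim\mathcal N(0,1)$, let $\chi_m^2$ be chi-square with $m\ge3$ degrees of freedom, and let $t>0$. Then
$$\mathbb P[|\xi|<t]\le t,\quad \mathbb P[|\xi|>t]\le e^{-t^2/2},\quad \mathbb E\big[e^{-t\chi_m^2/2}\big]=(1+t)^{-m/2},\quad \mathbb E\big[1/\chi_m^{2}\big]=\frac1{m-2}.\tag{2.1}$$
Pinsker's inequality bounds the total variation distance between shifted Gaussians,
$$d_{TV}\big(\mathcal N(\mu,\sigma^2I),\,\mathcal N(\mu',\sigma^2I)\big)\le\frac{\|\mu-\mu'\|_2}{2\sigma}.\tag{2.2}$$

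### 2.3. Setup for the analysis

The best value of $\Delta$ under scaling is a Perron root.

**Lemma 2.1.** *The infimum of $\Delta(DAD)$ over positive diagonal matrices $D$ equals $\|B\|_2$.*

*Proof.* With $\omega_i\equiv d_iD_{ii}^2$ we have $\Delta(DAD)=\max_i(B\omega)_i/\omega_i$. By the Collatz–Wielandt formula, the infimum over $\omega>0$ is the spectral radius of $B$. This equals $\|B\|_2$ since $B$ is symmetric. ∎

For $0<K\le n$ and $4\le\kappa\le\infty$, let $\mathcal A(n,K,\kappa)$ be the set of symmetric $n\times n$ matrices with nonzero diagonal elements, with $\|B\|_2\le K$, and with *range* $\max_id_i/\min_id_i\le\kappa$. Its members satisfy
$$a_{ij}^2\le(1+K)\,d_id_j,\qquad 1\le i,j\le n.\tag{2.3}$$

Every positive definite matrix lies in $\mathcal A(n,n,\infty)$, because $b_{ij}<1$. Every symmetric matrix that can be scaled to diagonal dominance and has a nonzero diagonal lies in $\mathcal A(n,1,\infty)$. For $K>n$, reading all $n$ columns is cheaper than (1.1).

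An *$(r,k)$ algorithm* is a randomized algorithm that works in $r$ rounds. In each round it multiplies $A$ by at most $k$ vectors, which can depend on the results of earlier rounds only. Thus any adaptive algorithm with $N$ products is an $(N,1)$ algorithm. Arithmetic is exact, and $n$, $K$, $\kappa$ are given.

**Definition 2.2.** A vector $u\in\mathbb R^n$ is an *$F$-enclosure* if $d_i\le u_i\le Fd_i$ for all $i$. A *simultaneous $(\epsilon,\delta)$ estimator* returns numbers $\widehat a_{ii}$ so that, with probability at least $1-\delta$, the bound $|\widehat a_{ii}-a_{ii}|\le\epsilon d_i$ holds for all $i$.

If this bound holds with $\epsilon\le1/2$, then $u_i\equiv2|\widehat a_{ii}|$ is a 3-enclosure.

## 3. Enclosures for bounded range

We estimate weighted row sums from a single product (Lemma 3.1), and iterate (Theorem 3.2).

Consider an algorithm with a budget of $N$ products and failure probability $\delta$, and set
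$$M\equiv 4nN/\delta,\qquad \beta\equiv nM^3(1+K).\tag{3.1}$$
Given $S\subseteq[n]$ and weights $v_j>0$ for $j\in S$, draw $z\sim\mathcal N(0,I)$. Set $x_j\equiv z_j/\sqrt{v_j}$ for $j\in S$ and $x_j\equiv0$ otherwise. The *probe* $q(S,v)$ is the vector with elements $q_i(S,v)\equiv M^2(Ax)_i^2$. Every probe uses a new $z$ and costs one product. We call it *regular* if
$$\sum_{j\in S}\frac{a_{ij}^2}{v_j}\le q_i(S,v)\le M^3\sum_{j\in S}\frac{a_{ij}^2}{v_j},\qquad 1\le i\le n.\tag{3.2}$$

**Lemma 3.1.** *With probability at least $1-\delta/2$, all of $N$ adaptively chosen probes are regular. For $S\neq\emptyset$, a regular probe satisfies*
$$\max_{j\in S}\frac{a_{ij}^2}{v_j}\le q_i(S,v)\le\beta\, d_i\max_{j\in S}\frac{d_j}{v_j},\qquad 1\le i\le n.\tag{3.3}$$

*Proof.* Given the past, $(Ax)_i$ is a centered Gaussian whose variance is the sum in (3.2). By (2.1) and Markov's inequality, each of the two inequalities in (3.2) fails with probability at most $1/M$. A union bound gives the failure probability $2nN/M=\delta/2$. The bounds (3.3) follow from (3.2) and (2.3). ∎

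**Theorem 3.2.** *Let $A\in\mathcal A(n,K,\kappa)$ with $\kappa<\infty$, and set $N\equiv r\geq 1$ in (3.1). Starting from $u^{(0)}_i\equiv1$, iterate*
$$u_i^{(t+1)}\equiv\sqrt{u_i^{(t)}\,q_i([n],u^{(t)})},\qquad 1\le i\le n.$$
*With probability at least $1-\delta$, the vector $u^{(r)}$ is a $\beta\kappa^{2^{-r}}$-enclosure.*

*Proof.* Assume that all probes are regular. Let $\rho_t$ be the ratio of the largest to the smallest of the numbers $u_i^{(t)}/d_i$, so that $\rho_0\le\kappa$. From (3.3) we get
$$d_i^2\le\big(u_i^{(t+1)}\big)^2\le\beta\rho_t\,d_i^2 .$$
Hence $u^{(t+1)}$ is a $\sqrt{\beta\rho_t}$-enclosure, and $\rho_{t+1}\le\sqrt{\beta\rho_t}$. Induction gives $\sqrt{\beta\rho_t}\le\beta\kappa^{2^{-(t+1)}}$. ∎

Each product roughly halves the logarithm of the range. The number of products needed is therefore small, but it is unbounded as $\kappa\to\infty$.

## 4. Enclosures for arbitrary range

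We remove the dependence on $\kappa$. The tool is a test that certifies individual elements of an enclosure (section 4.1). We schedule it to use either few products (section 4.2) or few rounds (section 4.3).

Both schedules solve a random subproblem first, as in Clarkson's algorithm [8] and in repeated halving for leverage scores [9]. Their analysis is in the spirit of the dependence depth bounds in [4].

### 4.1. An acceptance test

Set $F\equiv\beta^4$. Suppose that the indices in a set $R$ have been *accepted*, with values $u_l$, $l\in R$. One probe gives
$$v\equiv q(R,u),\qquad\text{with } v=0 \text{ if } R=\emptyset.$$
Set $\bar v_j\equiv v_j$ if $v_j>0$, and $\bar v_j\equiv1$ otherwise.

**Test of a set $U\subseteq[n]\setminus R$.** Split $U$ into the parts $\{j\in U:v_j>0\}$ and $\{j\in U:v_j=0\}$. For each nonempty part $Q$, compute from two successive probes
$$y_i\equiv\sqrt{\bar v_i\,q_i(Q,\bar v)},\qquad p_i\equiv q_i(Q,y),\qquad i\in Q.$$
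Accept $i$ if $y_i\le\beta^6p_i$, and give it the value $u_i\equiv\sqrt{y_ip_i}$.

A test takes two rounds of at most two products each.

For the analysis, the *list of $j$* is the set of indices $i\ne j$, ordered by nonincreasing $a_{ij}^2/d_i$, with ties broken by index. The lists depend only on $A$ and are never computed. Let $P_j(R)$ be the longest initial segment of the list of $j$ that contains no element of $R$.

**Lemma 4.1.** *Suppose that $d_l\le u_l\le Fd_l$ for all $l\in R$, and that the probes for $v$ and for the test of $U$ are regular.*

1. *Every accepted index $i$ satisfies $d_i\le u_i\le Fd_i$.*
2. *If $i\in U$ is not accepted, then some $j\in U$ satisfies $i\in P_j(R)$ and $\bar v_j/d_j<\bar v_i/d_i$.*

*Proof.* Let $Q$ be the part that contains $i$. From (3.3) we get $y_j\ge d_j$ for all $j\in Q$. A second application of (3.3) gives
$$d_i^2/y_i\le p_i\le\beta d_i.\tag{4.1}$$

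**1. Accepted indices.** The left inequality in (4.1) gives $u_i\ge d_i$. The acceptance condition and the right inequality give $u_i\le\beta^3p_i\le Fd_i$.

**2. Other indices.** Suppose that no such $j$ exists. We claim that
$$\bar v_i\,a_{ij}^2/\bar v_j\le\beta Fd_i^2\qquad\text{for all } j\in Q.\tag{4.2}$$
If $\bar v_j/d_j\ge\bar v_i/d_i$, which includes $j=i$, then (2.3) bounds the left side by $(1+K)d_i^2$.

Otherwise $i\notin P_j(R)$, so some $l\in R$ precedes $i$ in the list of $j$. The symmetry of $A$ and (3.3) imply
$$\frac{a_{ij}^2}{d_i}\le\frac{a_{lj}^2}{d_l}\le F\,\frac{a_{jl}^2}{u_l}\le Fv_j.$$
If $v$ vanishes on $Q$, then $a_{ij}=0$. If $v$ is positive on $Q$, then the left side of (4.2) is at most $Fv_id_i$. Here $v_i\le\beta d_i$, by (3.3) and $u\ge d$ on $R$. This proves (4.2).

Now (3.2) gives $y_i^2\le nM^3\beta Fd_i^2\le\beta^6d_i^2$. By (4.1), $p_i\ge d_i^2/y_i\ge y_i/\beta^6$, so $i$ is accepted. ∎

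Thus $j$ can hold up $i$ only if $i$ precedes all accepted indices in the list of $j$. This condition involves orderings alone, which is why the range disappears from the bounds below.

### 4.2. Few products

Set $T\equiv\lceil\log_{4/3}(4n/\delta)\rceil$, and use $N\equiv T(4T+1)$ in (3.1).

**Algorithm 1.**

1. Set $V_0\equiv[n]$. For $0\le t<T$, form $V_{t+1}$ by keeping each element of $V_t$ independently with probability $3/4$.
2. For $t=T-1,\dots,0$, set $R\equiv V_{t+1}$ and $U\equiv V_t\setminus V_{t+1}$, and compute $v$. With $R$ and $v$ held fixed, test $U$ a total of $T$ times, deleting the accepted indices from $U$ after each test.

The algorithm stops with failure if $V_T\ne\emptyset$, or if a stage ends with $U\neq\emptyset$.

**Theorem 4.2.** *Let $A\in\mathcal A(n,K,\infty)$. Algorithm 1 uses $O(\ln^2(n/\delta))$ products. With probability at least $1-\delta$ it returns an $F$-enclosure, where $F=\beta^4=(n/\delta)^{O(1)}$.*

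*Proof.* Define a directed graph on $S_t\equiv V_t\setminus V_{t+1}$, with an arc $j\to i$ whenever $i\in P_j(V_{t+1})$.

**1. Few indices are reachable.** Condition on $V_t$ and on $j_0\in S_t$. Each of the other elements of $V_t$ lies in $S_t$ independently with probability $1/4$.

We explore the graph from $j_0$. To process an index, we scan its list, skip the elements outside $V_t$, and expose the status of each element not seen before. The scan ends at the first element of $V_{t+1}$, or at the end of the list. Newly exposed elements of $S_t$ are queued for processing. Each scan exposes at most one new element of $V_{t+1}$.

Suppose that more than $T$ indices, counting $j_0$, are reachable. When the $T$th new element of $S_t$ is exposed, at most $T$ scans have begun. Hence at least $T$ of the first $2T$ exposures land in $S_t$, where we pad the sequence with independent trials if it ends early. For $X\sim\mathrm{Bin}(2T,1/4)$,
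$$\mathbb P[X\ge T]\le3^{-T}\,\mathbb E[3^X]=(3/4)^T.$$
Each index lies in at most one $S_t$. Therefore, with probability at least $1-n(3/4)^T\ge1-\delta/4$, at most $T$ indices are reachable from any index in any of the graphs.

**2. Every stage finishes.** Assume this event, and also that $V_T=\emptyset$ and that all probes are regular. We proceed by induction over the stages, so that $d\le u\le Fd$ on $V_{t+1}$.

Suppose that $i\in S_t$ survives all $T$ tests. By Lemma 4.1 there is an arc $j_1\to i$, where $j_1$ has survived $T-1$ tests and has a smaller ratio $\bar v/d$. Repeating the argument gives a path $j_T\to\dots\to j_1\to i$. Its $T+1$ indices are distinct, because the ratios increase strictly along it. This contradicts step 1. Hence all of $S_t$ is accepted, and Lemma 4.1 gives $d\le u\le Fd$ on $V_t$.

**3. Failure probability.** We have $\mathbb P[V_T\ne\emptyset]\le n(3/4)^T\le\delta/4$. Together with step 1 and Lemma 3.1, the total is at most $\delta$. ∎

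### 4.3. Few rounds

Algorithm 1 completes each stage before starting the next. To save rounds, we run all stages at once. For an integer $2\le g\le n$, set
$$H\equiv\lceil\log_gn\rceil,\quad L\equiv\ln(16n^3/\delta),\quad m\equiv\lceil4g^2L\rceil,\quad T\equiv6H+\lceil\log_g(4/\delta)\rceil,$$
and use $N\equiv T(1+4(H+1)m)$ in (3.1).

**Algorithm 2.**

1. Give the indices independent levels $\lambda_i\in\{0,\dots,H\}$ with $\mathbb P[\lambda_i\le t]=g^{t-H}$. Set $R\equiv\emptyset$.
2. Repeat the following $T$ times. Compute $v$. Color the indices outside $R$ independently and uniformly with $m$ colors. Test, in parallel, each set of indices with a common level and color. Add the accepted indices to $R$.

**Theorem 4.3.** *Let $A\in\mathcal A(n,K,\infty)$. Algorithm 2 is an $(r,k)$ algorithm with*
$$r=O(\log_g(n/\delta)),\qquad k=O(g^2\ln^2(n/\delta)).$$
*With probability at least $1-\delta$ it returns an $F$-enclosure, where $F=\beta^4=(n/\delta)^{O(1)}$.*

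*Proof.* There are $3T$ rounds of at most $2(H+1)m$ products. Let $S_t$ be the set of indices of level $t$, and $S_{<t}$ the set of those with lower level. The set $R$ now depends on the levels in a complicated way, so we need a sampling bound that is uniform over all initial segments.

**1. Uniform sampling bound.** We claim that, with probability at least $1-\delta/4$,
$$|P\cap S_t|\le2g\,\big(|P\cap S_{<t}|+sL\big)\tag{4.3}$$
holds for all $t$, all $s\ge0$, and all unions $P$ of $s$ initial segments of lists.

The case $s=0$ is trivial. Fix $P$ and $t$, and set $X\equiv|P\cap S_t|/(2g)-|P\cap S_{<t}|$. Note that $e^{1/(2g)}-1\le0.6/g$. For $t\ge1$, an index lies in $S_{<t}$ with probability $\pi\equiv g^{t-1-H}$, and in $S_t$ with probability at most $g\pi$. Hence
$$\mathbb E[e^X]\le\big(1+0.6\pi-(1-e^{-1})\pi\big)^{|P|}\le1.$$
For $t=0$ we have $\mathbb E[e^X]\le(1+0.3/n)^n\le2$. In both cases $\mathbb P[X>sL]\le2e^{-sL}$.

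There are at most $n^{2s}$ choices of $P$, and $H+1\le n$ choices of $t$. The total failure probability is therefore at most $2n\sum_{s\ge1}(\delta/(16n))^s\le\delta/4$. From now on, fix levels that satisfy (4.3).

**2. One iteration.** Condition on the past, with all probes so far regular. Set $U_t\equiv S_t\setminus R$ and $P(J)\equiv\bigcup_{j\in J}P_j(R)$. For $i\in U_t$, let $J_i$ be its color class in $U_t$. If the new probes are regular, then by Lemma 4.1 the survivors of level $t$ belong to
$$U_t'\equiv\{i\in U_t:\ i\in P(J_i)\}.$$

Let $J$ contain each element of $U_t$ independently with probability $1/m$. Since $i\notin P_i(R)$, the event $i\in P(J)$ depends only on $J\setminus\{i\}$, which has the same distribution as $J_i\setminus\{i\}$. Hence $\mathbb E|U_t'|=\mathbb E|P(J)\cap U_t|$. The set $P(J)$ is disjoint from $R$, so (4.3) gives
$$\mathbb E|U_t'|\le2g\Big(\sum_{l<t}|U_l|+\frac{L|U_t|}{m}\Big)\le2g\sum_{l<t}|U_l|+\frac{|U_t|}{2g}.\tag{4.4}$$

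**3. Potential.** Define $\Phi\equiv\sum_tg^{5(H-t)}|U_t|$, and set $\Phi\equiv0$ once an irregular probe has occurred. Initially $\Phi\le ng^{5H}\le g^{6H}$. By (4.4), each iteration multiplies the expectation of $\Phi$ by at most
$$\frac{2g}{g^5-1}+\frac1{2g}\le\frac1g.$$
After $T$ iterations, Markov's inequality gives $\mathbb P[\Phi\ge1]\le g^{6H-T}\le\delta/4$. If $\Phi<1$ and all probes are regular, then all indices have been accepted, and $u$ is an $F$-enclosure by Lemma 4.1. Adding the failure probabilities from step 1 and Lemma 3.1 completes the proof. ∎

## 5. Componentwise bounds

We refine an enclosure to a simultaneous estimator (Theorem 5.1), and bound the total sampling amount (Corollary 5.2).

The error of the normalized Gaussian estimator has a scaled Student distribution [15, section 5.3]. This yields a confidence interval for each $a_{ii}$ that is valid under every scaling. Whenever an interval is too wide, we increase the weight of its coordinate, in the manner of multiplicative weights methods [1]. The optimal scaling itself is never computed.

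Given an $F$-enclosure $u$ and $g\ge2$, set
$$m\equiv2+\Big\lceil\Big(2+\frac{400gK}{\epsilon^2}\Big)\ln(16g)\Big\rceil,\qquad T\equiv\Big\lceil4\log_g\frac{2n^{3/2}F}{\delta}\Big\rceil,\qquad \tau\equiv\sqrt{(16g)^{2/(m-1)}-1}.$$

**Algorithm 3.** Set $w_i\equiv1/u_i$, and repeat the following $T$ times.

1. Draw a standard Gaussian matrix $Z\in\mathbb R^{n\times m}$, and compute $Y\equiv W^{-1/2}AW^{1/2}Z$ with $W\equiv\operatorname{diag}(w)$. Denote the rows of $Z$ and $Y$ by $z_i^\top$ and $y_i^\top$.
2. For each $i$, set $\alpha_i\equiv z_i^\top y_i/\|z_i\|_2^2$ and $\eta_i\equiv\tau\|y_i-\alpha_iz_i\|_2/\|z_i\|_2$.
3. If $\eta_i\le\epsilon|\alpha_i|/2$, record $\alpha_i$ for index $i$. Otherwise *reject* $\alpha_i$ and replace $w_i$ by $gw_i$.

Return as $\widehat a_{ii}$ the median of the values recorded for $i$, or $0$ if there are none.

**Theorem 5.1.** *Let $A\in\mathcal A(n,K,\infty)$ and let $u$ be an $F$-enclosure. Then Algorithm 3 is a simultaneous $(\epsilon,\delta)$ estimator with $T$ rounds of $m$ products.*

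*Proof.* Set $\omega_i\equiv d_iw_i$, so that initially $1/F\le\omega_i\le1$.

**1. Distribution in one round.** Condition on the past. Then $y_i=a_{ii}z_i+\sigma_i\zeta_i$, where $\zeta_i\sim\mathcal N(0,I_m)$ is independent of $z_i$, and
$$\sigma_i^2=\sum_{j\ne i}a_{ij}^2\,\frac{w_j}{w_i}=d_i^2\,\frac{(B\omega)_i}{\omega_i}.$$
Splitting $\zeta_i$ into components parallel and orthogonal to $z_i$ gives
$$\alpha_i-a_{ii}=\frac{\sigma_i\,\xi}{\chi_m},\qquad\eta_i=\frac{\tau\sigma_i\,\chi_{m-1}}{\chi_m},$$
with independent $\xi\sim\mathcal N(0,1)$, $\chi_{m-1}$ and $\chi_m=\|z_i\|_2$.

**2. Misses are rare.** Call a round a *miss* for $i$ if $|\alpha_i-a_{ii}|>\eta_i$. By (2.1), its conditional probability is at most
$$\mathbb E\big[e^{-\tau^2\chi_{m-1}^2/2}\big]=(1+\tau^2)^{-(m-1)/2}=\frac1{16g}.$$
A union bound over sets of rounds shows that $T/4$ or more misses occur with probability at most $2^T(16g)^{-T/4}=g^{-T/4}$.

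**3. Rejections are rare.** A rejection requires $|\alpha_i-a_{ii}|>d_i/2$ or $\eta_i>\epsilon d_i/4$. Since $m-1\ge2\ln(16g)$ and $e^x-1\le2x$ on $[0,1]$, we have $\tau^2(m-1)\le4\ln(16g)$. Markov's inequality for the squares and (2.1) bound the conditional probability of a rejection by
$$\frac{4+64\ln(16g)/\epsilon^2}{m-2}\cdot\frac{\sigma_i^2}{d_i^2}\le\frac{66}{400gK}\cdot\frac{\sigma_i^2}{d_i^2}\le\frac1{6gK}\cdot\frac{(B\omega)_i}{\omega_i}.$$
Hence the updated vector satisfies $\mathbb E[\omega'\mid\text{past}]\le(I+B/(6K))\,\omega$. The matrix on the right is nonnegative, and its two-norm is at most $7/6\le g^{1/4}$. Therefore the final weights satisfy $\mathbb E[\omega_i]\le\sqrt n\,g^{T/4}$.

If $i$ has $T/2$ or more rejections, then $\omega_i\ge g^{T/2}/F$. By Markov's inequality this has probability at most $\sqrt n\,Fg^{-T/4}$.

**4. The median.** With probability at least $1-2n^{3/2}Fg^{-T/4}\ge1-\delta$, every index has more than $T/2$ recorded values and fewer than $T/4$ misses. A recorded value that is not a miss satisfies $|\alpha_i-a_{ii}|\le\epsilon|\alpha_i|/2$. This implies $|\alpha_i|\le2d_i$ and then $|\alpha_i-a_{ii}|\le\epsilon d_i$. Such values form a strict majority, so the median obeys the same bound. ∎

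**Corollary 5.2.** *There is a simultaneous $(\epsilon,\delta)$ estimator for $\mathcal A(n,K,\kappa)$ whose number of products is*
$$O\Big(\big(1+K/\epsilon^2\big)\ln(n/\delta)+\min\{\ln\ln\kappa,\ \ln^2(n/\delta)\}\Big).$$

*Proof.* If $r\equiv\lceil\log_2\log_2\kappa\rceil\le\ln^2(n/\delta)$, compute a $2\beta$-enclosure with Theorem 3.2. Otherwise compute a $\beta^4$-enclosure with Theorem 4.2. In both cases $\ln F=O(\ln(n/\delta))$. Then apply Theorem 5.1 with $g=2$. Each of the two phases is run with failure probability $\delta/2$. ∎

Compared to (1.1), the quantity $\Delta(A)$ is replaced by a bound on its infimum over all scalings, at the price of a constant factor and an additive term that does not depend on $\epsilon$. If $\ln\kappa$ is polynomial in $n$, this term is $O(\ln(n/\delta))$.

## 6. Lower bounds

We bound the quality of an enclosure in terms of the number of rounds (Theorem 6.1), and deduce that the round counts in Theorems 3.2 and 4.3 are together optimal (Corollary 6.2).

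**Theorem 6.1.** *Let $0<K\le1$, $\Gamma\equiv100n^2/\sqrt K$, and $r,k,F\ge1$. Suppose that an $(r,k)$ algorithm returns a vector $u$ with*
$$\mathbb P[d_i\le u_i\le Fd_i]\ge3/4$$
*for every positive definite $A\in\mathcal A(n,K,\kappa)$ and every $i$.*

1. *If $(5kr)^r\le n$, then $F>\kappa^{2^{-r}}/(2\Gamma^4)$.*
2. *If $(10k)^{2r}\le n$, then $F>\kappa^{4^{-r}}/(2\Gamma^4)$.*

*Proof.* We hide one diagonal element inside a random chain of nested principal submatrices, and eliminate rounds one at a time, as is done in communication complexity [17].

**1. Construction.** Choose integers $h\ge1$ and $b\ge2k$ with $b^h\le n$. Set
$$\theta_0\equiv2F,\qquad\sigma_t\equiv\Gamma\theta_{t-1},\qquad\theta_t\equiv\Gamma^2\sigma_t^2=\Gamma^4\theta_{t-1}^2 .$$
Then $\Gamma^4\theta_h=(2F\Gamma^4)^{2^h}$ and $\sigma_t\le\Gamma^{-3}\theta_t$.

Let $A_0\equiv(\alpha)$, where $\alpha$ is uniform on $\{1,2F\}$. To define $A_t$, split $[b^t]$ into $b$ consecutive groups of equal size, and choose one group uniformly. The principal submatrix of $A_t$ on this group is $A_{t-1}$. All other elements are those of $\theta_tI+\sigma_tG_t$, where $G_t$ is symmetric with independent $\mathcal N(0,1)$ elements on and above the diagonal. All choices are independent.

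The position of $\alpha$ is the *marked index*. The input to the algorithm is $A\equiv A_h\oplus I$, of order $n$.

**2. Membership.** At most $n^2$ Gaussians are used. By Chebyshev's inequality, all have magnitude at most $10n$ with probability at least $0.99$. Assume this event.

The diagonal elements created in step $t\geq 1$ lie in $[\theta_t/2,2\theta_t]$, and all diagonal elements are at least $1$. An offdiagonal element created in step $t$ shares its row or column with a diagonal element from that step. Hence
$$\frac{a_{ij}^2}{d_id_j}\le\frac{100n^2\sigma_t^2}{\theta_t/2}=\frac{K}{50n^2}.$$
It follows that $\|B\|_2\le K$. Moreover $A$ is positive definite, because it is strictly diagonally dominant after scaling to unit diagonal. Its range is at most $2\theta_h\le(2F\Gamma^4)^{2^h}$.

**3. A guessing game.** An $(r,k)$ algorithm interacts with $A_t$, is then told the marked index, and guesses $\alpha$. Let $\frac12+f(t,r)$ be the supremum of its success probability. Then $f(t,0)=0$ and $f\le1/2$, and $f$ is nondecreasing in $r$. With $p\equiv2k/b$, we claim that
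$$f(t,r)\le p\,f(t-1,r)+(1-p)\,f(t-1,r-1)+2n/\Gamma,\qquad 1\le t\le h,\quad r\ge1.\tag{6.1}$$

**4. Eliminating a round.** Fix the random choices of the algorithm. Let the orthonormal columns of $X$ span the vectors of its first round. Call a group *heavy* if the squares of the elements of $X$ in its rows sum to more than $1/2$. Since $\|X\|_F^2\le k$, the chosen group is heavy with probability at most $p$.

Condition on the chosen group, and order the indices so that it comes first. With $E\equiv A_{t-1}$, write
$$X=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad A_t=\begin{bmatrix}E&0\\0&0\end{bmatrix}+Z.$$
Here $Z$ is independent of $E$, $\alpha$ and the marked index. The leading block of $Z$ is zero. Its other elements on and above the diagonal are independent Gaussians of variance $\sigma_t^2$. An algorithm with access to $E$ can draw $Z$ and simulate each product with $A_t$. So the conditional success probability is always at most $\frac12+f(t-1,r)$.

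Now suppose that the group is not heavy. Then $\|X_1\|_2^2\le1/2$ and $X_2^\top X_2\succeq I/2$. The matrix $C\equiv X_1(X_2^\top X_2)^{-1}X_2^\top$ therefore satisfies $\|C\|_2\le1$ and $CX_2=X_1$. Define
$$\widetilde A\equiv\begin{bmatrix}I\\-C^\top\end{bmatrix}E\begin{bmatrix}I&-C\end{bmatrix}+Z=A_t+\begin{bmatrix}0&-EC\\-C^\top E&C^\top EC\end{bmatrix}.$$

Given $E$, $\alpha$ and the marked index, passing from $A_t$ to $\widetilde A$ only shifts the means of the Gaussian elements. The shift has Euclidean norm at most $\sqrt3\,\|E\|_F$. Every element of $E$ has second moment at most $2\theta_{t-1}^2$, so $\mathbb E\|E\|_F\le2n\theta_{t-1}$. By (2.2), replacing $A_t$ by $\widetilde A$ changes the success probability by at most $\mathbb E\|E\|_F/\sigma_t\le2n/\Gamma$.

On the other hand, $\widetilde AX=ZX$. The first round with $\widetilde A$ can thus be simulated without access to $E$, and each later product with $\widetilde A$ requires one product with $E$. Hence the conditional success probability is at most $\frac12+f(t-1,r-1)+2n/\Gamma$. Averaging over the group and using the monotonicity of $f$ proves (6.1).

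**5. Conclusion.** Induction on $t$ in (6.1) gives
$$f(h,r)\le\tfrac12\,\mathbb P[\mathrm{Bin}(h,1-p)<r]+2nh/\Gamma,$$
and $2nh/\Gamma\le0.02$. For item 1 take $h=r$ and $b=5kr$. The binomial probability is then at most $rp=0.4$. For item 2 take $h=2r$ and $b=10k$. Markov's inequality for the number of failures again bounds it by $2p=0.4$. In both cases $f(h,r)\le0.22$.

Suppose that $\kappa\ge(2F\Gamma^4)^{2^h}$. Run the given algorithm on $A$, and guess $\alpha=1$ exactly when $u_i\le F$ at the marked index $i$. By step 2, this guess is correct with probability at least $0.99\cdot0.75>0.72$, a contradiction. Hence $\kappa<(2F\Gamma^4)^{2^h}$, which is the assertion. ∎

Item 1 matches Theorem 3.2 up to a power of $n$ when $K\ge1/n$. For $r=1$ and $K=1$, it shows that no non-adaptive method with at most $n/5$ products attains componentwise relative accuracy $1/2$ once $\kappa$ exceeds a fixed power of $n$. Changing the distribution of the random vectors therefore cannot repair (1.1). Likewise, methods with a bounded number of rounds, such as Diag++ and XDiag, need $n^{\Omega(1)}$ products.

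**Corollary 6.2.** *There is an absolute constant $c$ such that the following holds for $n\ge3$, $1\le K\le n$, $n^2\le\kappa\le\infty$, and $\ln^3n\le k\le n$.*

1. *The least $r$ for which an $(r,k)$ algorithm returns an $n^c$-enclosure with probability at least $3/4$ on all of $\mathcal A(n,K,\kappa)$ is*
$$\Theta\big(\min\{\log_2\log_n\kappa,\ \log_kn\}\big).$$
2. *For fixed $K$ and $\epsilon\le1/2$, the least $r$ for which an $(r,k)$ algorithm is a simultaneous $(\epsilon,1/4)$ estimator on $\mathcal A(n,K,\infty)$ is $\Theta(\log_kn)$, with constants depending on $K$ and $\epsilon$.*

*Proof.* **1. Upper bounds.** If the first term of the minimum is the smaller one, use Theorem 3.2 with $r=\lceil\log_2\log_n\kappa\rceil$. This gives the factor $\beta n=n^{O(1)}$.

Otherwise use Theorem 4.3 with $g\equiv\max\{2,\lfloor k^{1/6}\rfloor\}$. It needs $O(\log_kn)$ rounds of $O(k^{1/3}\ln^2n)=O(k)$ products, and each round can be split into $O(1)$ rounds of at most $k$ products. For item 2, continue with Theorem 5.1 and the same $g$, for which $m=O(k)$ and $T=O(\log_kn)$.

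**2. Lower bounds.** At least one round is needed, since the class is closed under positive scalar multiples. Apply item 2 of Theorem 6.1 with $K=1$, and with $F=n^c$ or $F=3$. Either $r>\ln n/(2\ln(10k))$, or $4^r>\ln\kappa/\ln(2F\Gamma^4)$. The claims follow from $k\ge2$ and $\ln(2F\Gamma^4)=O(\ln n)$. ∎

**Remark 6.3.** The additive logarithm in Corollary 5.2 cannot be removed. Take $K=1/n$, $\kappa=2^n$, $\epsilon=1/2$ and $\delta=1/4$. If a nearly optimal scaling is known, then by (1.1) one product suffices for large $n$. If it is not known, then $\Theta(\ln n)$ products are necessary and sufficient. This follows from Corollary 5.2 and from item 2 of Theorem 6.1 with $k=1$.

## 7. Application: Jacobi preconditioning

We bound the cost of a matrix-free Jacobi preconditioner in terms of the preconditioned matrix alone.

**Corollary 7.1.** *Let $A$ be positive definite, let $D$ be its diagonal part, and let $J\equiv D^{-1/2}AD^{-1/2}$ satisfy $\|J\|_2\le\lambda\le n$ for a given $\lambda$. Then $O(\lambda\ln(n/\delta)+\ln^2(n/\delta))$ products with $A$ yield a diagonal matrix $\widehat D$ that, with probability at least $1-\delta$, is positive definite and satisfies*
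$$\operatorname{cond}_2\big(\widehat D^{-1/2}A\widehat D^{-1/2}\big)\le3\operatorname{cond}_2(J).$$

*Proof.* From $J^2\preceq\lambda J$ we get $\Delta(J)=\max_i(J^2)_{ii}-1\le\lambda$. Thus $A\in\mathcal A(n,\lambda,\infty)$ by Lemma 2.1. Corollary 5.2 with $\epsilon=1/2$ gives $\frac12D\preceq\widehat D\preceq\frac32D$. ∎

The cost does not depend on the condition number of $A$.

## 8. Conclusion and future work

The componentwise Monte Carlo bound for the best diagonal scaling can be attained, up to a constant factor and an additive $O(\ln^2 n)$, without knowing that scaling. The number of adaptive rounds needed to locate the diagonal to within a power of $n$ grows like $\log_2\log_n\kappa$ until it saturates at order $\log_kn$.

Three issues remain. First, for unbounded range the number of rounds is settled when $k\ge\ln^3n$, but the total number of products for a polynomial enclosure is only known to lie between $\Omega(\ln n)$ and $O(\ln^2n)$. Second, our lower bounds concern the price of the unknown scaling, and we do not claim that the term $K/\epsilon^2$ inherited from (1.1) is optimal for all parameters. Third, we have assumed exact arithmetic, have not optimized constants, and have not tested the algorithms numerically. For ranges that fit into double precision, section 3 needs only about a dozen products, so Algorithm 3 is the part most in need of a practical study.
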